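\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Two Lower Bounds for Computing Best Response Bijections to Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two Lower Bounds for Best Response Bijections}
\institute{}
\maketitle

\begin{abstract}
Pi, Heyman and Gupta solve a class of bimatrix games by mapping their best
responses bijectively to those of a zero-sum game, using positive affine
transformations and diagonal scalings. We study how far this approach extends
when all support-preserving bijections of the mixed strategies are allowed. For
nondegenerate $3\times n$ games, we characterize when such a bijection exists and
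compute the zero-sum game in polynomial time. For nondegenerate $m\times n$ games
with any fixed $m\ge4$, we show that deciding existence is complete for the
existential theory of the reals, and hence NP-hard. We then construct
nondegenerate $4\times n$ games with $O(n)$-bit payoffs for which a bijection
exists, but every suitable rational zero-sum game has a payoff of $2^{\Omega(n)}$
bits. For nondegenerate games with a fixed number of rows, $2^{O(n)}$ bits
always suffice.
\end{abstract}

\section{Introduction}
A two-player zero-sum game can be solved by linear programming, whereas computing
a Nash equilibrium (NE) of a general bimatrix game is PPAD-complete \cite{CDT}.
It is therefore useful to know when a game is a zero-sum game in disguise. The
answer depends on which transformations count as a disguise.

The classical choice is the positive affine transformation (PAT). Moulin and Vial
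\cite{MV} studied the games that a PAT makes zero-sum, and Kontogiannis and
Spirakis \cite{KS} showed how to recognize them efficiently. Pi, Heyman and Gupta
\cite{PHG} gave an $O(mn)$ time test and then went further. They observed that
for positive diagonal matrices $D_1,D_2$, the best responses of $(A,B)$ and
$(AD_1,D_2B)$ agree up to a bijection of each player's mixed strategies. These
bijections preserve supports, so they carry equilibria to equilibria. One linear
program finds a zero-sum game that is reachable by such scalings and PATs, if
there is one.

The bijections of \cite{PHG} are projective maps, but the transfer of equilibria
does not use this. We call a game \emph{combinatorially zero-sum} if some pair of
support-preserving bijections maps its best responses to those of a zero-sum game.
This is the full class that the method can reach. It is strictly larger than the
class solved exactly in \cite{PHG}: it contains Shapley's game. We ask whether
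the algorithms of \cite{PHG} can be extended to all of it.

Earlier work treats other notions of equivalence. Morris and Ui \cite{MU} study
games with identical best responses. Tewolde and Conitzer \cite{TC} show that
PATs are the only entrywise transformations that preserve best responses in every
game. Du \cite{Du} shows that it is coNP-hard to decide whether two given games
have the same equilibria. Closest to our question are Ostrovski and van Strien
\cite{OvS}, who classify the transition diagrams of generic $3\times3$ zero-sum
games with an interior equilibrium, and Biggar and Shames \cite{BS}, who
characterize the generic games whose preferences over pure strategies are those
of a zero-sum game. Both characterizations rest on an acyclicity condition, and
both use only comparisons between pure strategy profiles.

In this work, we show that for nondegenerate games the answer changes between
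three and four rows. With three rows, a game is combinatorially zero-sum exactly
when it has one NE and a certain directed graph is acyclic, and the zero-sum game
can be computed in polynomial time (Theorems~\ref{thm:three} and~\ref{thm:alg}).
With four rows, recognition is $\ER$-complete, even if the game has a unique NE
and no dominated strategies (Theorem~\ref{thm:hard}). Moreover, the zero-sum game
may need exponentially many bits (Theorem~\ref{thm:bits}). Hence, without any
complexity assumption, no polynomial time algorithm can write its payoffs in
binary whenever it exists. These bounds concern the passage to a zero-sum game.
An NE of a game with four rows is easily found by enumeration.

Our tools come from polytope theory. The result for three rows is related to the
theorem of Mihalisin and Klee \cite{MK} on orientations of $3$-polytopes induced
by a linear function. We need only simple polytopes, but we must also prescribe
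the horizontal directions of their facet normals. The lower bounds use the
hardness of stretching pseudolines \cite{Mnev,Shor} and the repeated squaring idea
of Goodman, Pollack and Sturmfels \cite{GPS}. Realizability of $4$-polytopes is
known to be $\ER$-hard \cite{RG}, but our problem is different. Both best response
polytopes are simple and come with explicit coordinates, and the only question is
whether one matrix can realize both.

\subsection{Notation}
Vectors are columns and appear in bold. We write $\vec 1$ for the all-ones vector,
$\vec e_i$ for a unit vector, and $\Delta_n$ for the probability simplex in $\R^n$.
Row $i$ and column $j$ of a matrix $A$ are $A_{(i)}$ and $A^{(j)}$. In an
$m\times n$ game, where $m\ge2$, the rows carry the labels $S_1=\{1,\dots,m\}$ and
the columns carry the labels $S_2=\{m+1,\dots,m+n\}$. The number of bits of a
rational number counts its numerator and denominator. The class $\ER$ consists of
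the problems that reduce in polynomial time to the solvability of a system of
polynomial equations and inequalities over $\R$. It contains NP; see \cite{Mat}.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} defines best response bijections and restates the problem
geometrically. Section~\ref{sec:three} gives the characterization and the
algorithm for three rows. Section~\ref{sec:four} proves the two lower bounds.
Three auxiliary geometric results are proved in Appendix~\ref{sec:aux}.

\section{Preliminaries}\label{sec:prelim}
In the game $(A,B)$, the mixed strategies $\vec p\in\Delta_m$ and
$\vec q\in\Delta_n$ yield the payoffs $\vec p^\tp A\vec q$ and $\vec p^\tp B\vec q$.
The sets of mixed best responses are denoted by $\Gamma_A(\vec q)\subseteq\Delta_m$
and $\Gamma_B(\vec p)\subseteq\Delta_n$. The game is \emph{nondegenerate} if no
mixed strategy has more pure best responses than the size of its support. Adding a
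constant to $B$, we always assume that $\max_j(B^\tp\vec p)_j>0$ for all
$\vec p\in\Delta_m$.

\subsection{Best Response Bijections}
\begin{definition}[Best response bijection]
A best response bijection from $(A,B)$ to a game $(\bar A,\bar B)$ of the same size
is a pair of support-preserving bijections $\phi:\Delta_m\to\Delta_m$ and
$\psi:\Delta_n\to\Delta_n$ such that
\[
\Gamma_A(\vec q)=\Gamma_{\bar A}(\psi(\vec q)),\qquad
\Gamma_B(\vec p)=\Gamma_{\bar B}(\phi(\vec p))\qquad\text{for all }\vec p,\vec q.
\]
If in addition $\bar A+\bar B=0$, then $(\bar A,\bar B)$ is a \emph{zero-sum model}
of $(A,B)$, and $(A,B)$ is \emph{combinatorially zero-sum}.
\end{definition}

Best response sets are faces of the simplices, so $(\phi,\psi)$ maps the NE of one
game onto those of the other. For a PAT both maps are the identity. In
\cite[Theorem~4]{PHG}, $\phi(\vec p)$ and $\psi(\vec q)$ are proportional to
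$D_2^{-1}\vec p$ and $D_1^{-1}\vec q$.

We describe player 1 by vectors. A \emph{configuration} $V$ assigns a vector
$\vec v_k\in\R^{m-1}$ to each label $k$. A nonempty set $T$ of labels is
\emph{balanced} if $\sum_{k\in T}\lambda_k\vec v_k=\vec 0$ with all $\lambda_k>0$.
The balanced sets are the unions of minimal ones. A minimal balanced set has only
one linear dependency up to scaling, so it has at most $m$ elements. Fix a rational
linear map $\pi:\R^m\to\R^{m-1}$ with kernel $\R\vec 1$, and define $V(A)$ by
\[
\vec v_i=\pi\vec e_i\quad(i\in S_1),\qquad \vec v_j=\pi A^{(j)}\quad(j\in S_2).
\]
Any other map with this kernel gives the same balanced sets.

We describe player 2 by a polytope. A \emph{labeled polytope} is a nonempty bounded
subset of $\R^m$ given by one linear inequality per label. The \emph{tight set} of
a point consists of the labels whose inequalities hold with equality there. Two
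labeled polytopes have the same \emph{type} if they have the same tight sets. A
labeled polytope is \emph{simple} if no tight set has more than $m$ elements. In
that case we identify each vertex with its tight set, and the tight sets are
exactly the subsets of vertices. The best response polytope is
\[
P(B)=\{\vec x\in\R^m : \vec x\ge\vec 0,\ B^\tp\vec x\le\vec 1\},
\]
with its inequalities labeled by $S_1$ and $S_2$. The origin is the vertex $S_1$.

\begin{lemma}\label{lem:pattern}
There is a best response bijection from $(A,B)$ to $(\bar A,\bar B)$ if and only if
$V(A)$ and $V(\bar A)$ have the same balanced sets and $P(B)$ and $P(\bar B)$ have
the same type. The maps can then be taken to be piecewise linear homeomorphisms.
\end{lemma}
\begin{proof}
Let $\Sigma_A(\vec q)$ consist of the support of $\vec q$ and the rows that are not
best responses to $\vec q$. Let $\Lambda_B(\vec p)$ consist of the rows outside the
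support of $\vec p$ and the columns that are best responses to $\vec p$. A best
response bijection is a pair of bijections that preserve these two sets.

The sets $\Sigma_A(\vec q)$ are the supports of the pairs $(\vec s,\vec q)$ with
$A\vec q+\vec s\in\R\vec1$ and $\min_i s_i=0$. Hence they are the balanced sets that
do not contain $S_1$. Every set containing $S_1$ is balanced. Next,
$\Lambda_B(\vec p)$ is the tight set of $\vec p/\max_j(B^\tp\vec p)_j$, and the
remaining tight sets of $P(B)$ are the subsets of $S_1$. So the condition of the
lemma says that $\Sigma$ and $\Lambda$ take the same values in both games, which is
clearly necessary.

Conversely, the sets on which $\Lambda_B$ is constant are the open cells of the
polytopal subdivision of $\Delta_m$ into best response regions. Their face relation
is reverse inclusion of the values of $\Lambda_B$. The two games thus have
isomorphic subdivisions, and we let $\phi$ be the induced simplicial map between
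their barycentric subdivisions. The map $\psi$ is obtained in the same way. \qed
\end{proof}

This proof also shows that $(A,B)$ is nondegenerate if and only if $P(B)$ is simple
and every balanced set of $V(A)$ has at least $m$ elements. A pair $(\vec p,\vec q)$
is an NE if and only if $\Sigma_A(\vec q)\subseteq\Lambda_B(\vec p)$. The NE of a
nondegenerate game therefore correspond bijectively to the balanced vertices of
$P(B)$ other than $S_1$.

\subsection{Zero-Sum Games as Lifts}
In a zero-sum game, the configuration is a projection of the facet normals of the
polytope. This is a form of linear programming duality; compare the extended Gale
diagrams in \cite{PZ}.

\begin{definition}[Lift]
A lift of a configuration $V$ is a simple labeled polytope of the form
\[
\{(\vec y,\tau)\in\R^{m-1}\times\R : \ip{\vec v_k}{\vec y}+\beta_k\tau\le\alpha_k
\text{ for all labels }k\}.
\]
We call $\tau$ the height. A lift on a subset of the labels is defined likewise.
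\end{definition}

\begin{lemma}\label{lem:lift}
A nondegenerate game $(A,B)$ is combinatorially zero-sum if and only if some
configuration with the same balanced sets as $V(A)$ has a lift of the same type as
$P(B)$. Rational models and rational lifts can be computed from each other in
polynomial time.
\end{lemma}
\begin{proof}
Let $(-M,M)$ be a model, with a constant added so that $M>0$. The substitution
$\vec x=-\pi^\tp\vec y+\tau\vec1$ turns $P(M)$ into a lift of $V(-M)$. Now apply
Lemma~\ref{lem:pattern}.

Conversely, take such a lift. Its vertex $S_1$ is balanced, say
$\sum_{i\in S_1}\lambda_i\vec v_i=\vec0$. Let $x_i$ be $\lambda_i$ times the slack of
inequality $i$. These are affine coordinates on $\R^m$. The other inequalities are
strict at $\vec x=\vec0$, so after positive scaling they read $M^\tp\vec x\le\vec1$
for some $M$. Thus $P(M)$ has the type of $P(B)$. The map
$\pi':\vec e_i\mapsto\lambda_i\vec v_i$ has kernel $\R\vec1$. Comparing the
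coefficients of $\vec y$ shows that $\vec v_j$ is a positive multiple of
$\pi'(-M^{(j)})$ for $j\in S_2$. So $V(-M)$ has the balanced sets of $V(A)$, and
$(-M,M)$ is a model. Both conversions use only linear algebra. \qed
\end{proof}

\begin{lemma}\label{lem:pad}
Append the row $A_{(m)}-\vec1^\tp$ to $A$ and the row $B_{(m)}$ to $B$. This
preserves nondegeneracy, and the new game is combinatorially zero-sum if and only
if $(A,B)$ is.
\end{lemma}
\begin{proof}
The new row is never a best response, and player 2 responds as if the last two
probabilities of player 1 were merged. So nondegeneracy is preserved, and the
values of $\Sigma$ and $\Lambda$ in the new game are determined by those in the old
one. Applied to a zero-sum model, the operation gives a game that becomes zero-sum
when $1$ is added to the last row of player 2's matrix, which changes no best
response. Conversely, in a model of the new game the last row is never a best
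response. Delete it and restrict $\phi$. \qed
\end{proof}

\section{A Polynomial Time Algorithm for Nondegenerate Games with Three Rows}
\label{sec:three}
Let $(A,B)$ be a nondegenerate $3\times n$ game. Then $P(B)$ is a simple
$3$-polytope, and $V(A)$ consists of nonzero vectors in the plane, no two pointing in
opposite directions. With $d_{fg}=\det(\vec v_f,\vec v_g)$, we have
\begin{equation}\label{eq:cramer}
d_{gh}\vec v_f+d_{hf}\vec v_g+d_{fg}\vec v_h=\vec0 .
\end{equation}
A triple is balanced if these three coefficients have the same nonzero sign.
Otherwise its vectors lie in an open half-plane. Call a pair $\{f,g\}$
\emph{separated} if it is contained in a balanced triple. Equivalently, the cone
spanned by $\vec v_f$ and $\vec v_g$ contains some $-\vec v_k$.

We define a directed graph $G(A,B)$ on the vertices of $P(B)$. For each edge whose
two facets form a separated pair, name the facets $f,g$ so that $d_{fg}>0$, and
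direct the edge so that $f$ is on its left as seen from outside. The other edges
are omitted. Thus, if $f,g,h$ surround a vertex clockwise, an arc between $f$ and
$g$ leaves that vertex exactly when $d_{fg}>0$.

\begin{theorem}\label{thm:three}
A nondegenerate $3\times n$ game $(A,B)$ is combinatorially zero-sum if and only if
both of the following hold:
\begin{enumerate}
\item The game has exactly one NE.
\item The graph $G(A,B)$ has no directed cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with sufficiency. By Condition 1, $P(B)$ has exactly two balanced
vertices, one of which is $S_1$.

\smallskip\noindent\textbf{Step 1: Ordering the vertices.}
Call a vertex active if it meets an arc. Let $\{f,g,h\}$ be active and not balanced,
with $\vec v_g$ in the cone of $\vec v_f$ and $\vec v_h$. This cone contains some
$-\vec v_k$. So $\{f,h\}$ is separated, and so is one of $\{f,g\}$ and $\{g,h\}$. The
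corresponding determinant $d_{fg}$ or $d_{gh}$ has the sign opposite to $d_{hf}$.
The vertex therefore has an incoming and an outgoing arc. By Condition 2, the active
vertices include a source and a sink, and these must be the two balanced vertices.
Reflecting the configuration if necessary, we let $S_1$ be the source.

Sort the active vertices topologically. The graph of $P(B)$ is $2$-connected. So
while some vertex is unsorted, it lies on a path with two distinct sorted ends and
an unsorted interior. Insert this interior, in path order, directly after the
earlier end. This is the usual construction of an $st$-numbering \cite{LEC}. In
the final order, every vertex except $S_1$ has an earlier neighbor, and every
vertex except the sink has a later one.

Direct all edges from earlier to later, which extends $G(A,B)$. Write $f\to g$ if
some edge has facet $f$ on its left and facet $g$ on its right.

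\smallskip\noindent\textbf{Step 2: Adjusting the vectors.}
The rays through the vectors $-\vec v_k$ cut the plane into open sectors of angle
less than $180^\circ$. Call the labels whose vectors lie in one sector a class.
Labels in different classes are separated, so for them $f\to g$ implies $d_{fg}>0$.

We claim that $\to$ has no cycle within a class. A simple cycle of $\to$ cuts the
vertices into two sides, and all edges across the cut leave the same side. The
first vertex of that side has no earlier neighbor, so it is $S_1$. Likewise, the
other side contains the sink. Let $\theta_{fg}\in(-180^\circ,180^\circ)$ be the
signed angle from $\vec v_f$ to $\vec v_g$. The clockwise sum
$\theta_{fg}+\theta_{gh}+\theta_{hf}$ is $360^\circ$ at $S_1$ and $0$ at every
unbalanced vertex. Adding these sums over the side of $S_1$, we find that the angles
along the cycle add up to $360^\circ$. Within a sector they would add up to $0$,
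which proves the claim.

If $C$ and $C'$ are cones spanned by classes, then $C\cap(-C')=\{\vec0\}$, since
otherwise one of $C$ and $-C'$ would contain a generator of the other. Slide the
vectors of each class, within its cone, onto one of them. Then spread them slightly,
counterclockwise in a topological order of $\to$. No two vectors become opposite
during this motion, so the balanced sets do not change. Vectors of different classes
never become parallel, so their determinants keep their signs. Now $f\to g$ always
implies $d_{fg}>0$. By Lemma~\ref{lem:steinitz} in the appendix, the new configuration
has a lift of the type of $P(B)$, and Lemma~\ref{lem:lift} gives a model.

\smallskip
For necessity, take a configuration $\bar V$ and a lift as in Lemma~\ref{lem:lift}.
At a balanced vertex, a positive combination of the three facet normals is
vertical. Such a vertex is the unique highest or the unique lowest point. So there
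are at most two of them, and Condition 1 follows because an NE exists.

The balanced triples are the supports of the vertices of the polytope
$\{\vec\lambda\in\Delta_{n+3}:\sum_k\lambda_k\vec v_k=\vec0\}$, and adjacent vertices
share two labels. By \eqref{eq:cramer} and connectivity, the determinants $d_{fg}$ and
$\bar d_{fg}$ have equal signs on all separated pairs or opposite signs on all of them.
Similarly, the isomorphism between the boundaries of $P(B)$ and of the lift preserves
orientation everywhere or reverses it everywhere. In the lift, let $\vec n_f,\vec n_g$
be the outer normals of adjacent facets. Their common edge, traversed with $f$ on the
left, has direction $\vec n_f\times\vec n_g$, whose last coordinate is $\bar d_{fg}$.
Hence the height strictly increases along all arcs or strictly decreases along all
arcs. Condition 2 follows. \qed
\end{proof}

\subsection{A Simple Example: Shapley's Game}
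Consider Shapley's game, which is nondegenerate and has one NE:
\[
A=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}.
\]
Name the columns $1',2',3'$ and read indices modulo $3$. The transformations of
\cite{PHG} do not make this game zero-sum. In a matrix of the form
$\vec1\vec u^\tp+\vec v\vec1^\tp$, the cells $(i,i')$ and the cells $(i,(i+2)')$ have
equal sums, whereas in $AD_1+D_2B$ the first sum is positive and the second is zero.

The polytope $P(B)$ is the unit cube, with balanced vertices $\vec0$ and $\vec1$. The
six edges that avoid them form a hexagon, and their pairs of facets are $\{i,i'\}$ and
$\{i,(i+2)'\}$. Since $\vec v_i=\vec v_{i'}$, the pairs $\{i,i'\}$ are not separated.
So $G(A,B)$ is acyclic and the game is combinatorially zero-sum. One model is
$(A-B,B-A)$, a relabeled Rock-Paper-Scissors. A related family of games, joining
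Shapley's game to a strategically zero-sum game, is studied in \cite{SSH}.

Condition 2 cannot be dropped. Replace column $i'$ of $A$ by $2\vec e_i+\vec e_{i-1}$.
Append the three columns $-3\vec e_i-\vec e_{i-1}$ to $A$, and three zero columns to
$B$. In coordinates where the $\vec v_i$ are unit vectors at the angles $120i$ degrees,
$\vec v_{i'}$ has angle $120i-30$ degrees. The game is still nondegenerate, with the same
cube and the same balanced vertices. However, all six pairs are now separated, with
$d_{i,i'}<0$ and $d_{i,(i+2)'}<0$, so the hexagon is a directed cycle.

\subsection{Algorithmic Implementation}
Algorithm~\ref{alg:three} collects the steps of the proof.

\begin{algorithm}
\caption{Computing a zero-sum model of a nondegenerate $3\times n$ game}\label{alg:three}
\begin{algorithmic}[1]
\Procedure{ZeroSumModel}{$A,B$}
\State Enumerate the vertices of $P(B)$ and the balanced triples of $V(A)$
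\If{more than two vertices are balanced or $G(A,B)$ has a directed cycle}
  \State \textbf{return} ``not combinatorially zero-sum''
\EndIf
\State Order the vertices and adjust the vectors as in Steps 1 and 2
\State Compute a lift by Lemma~\ref{lem:steinitz}
\State \textbf{return} the model given by Lemma~\ref{lem:lift}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For nondegenerate rational games with two or three rows, one can decide in polynomial
time whether a zero-sum model exists, and compute one if it does.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pad} and its proof, we may assume three rows. There are $O(n^3)$
triples to enumerate. In Step 2, the $r$-th label of a class with representative
$\vec v$ receives the vector $\vec v+r\delta\vec v^\perp$, where $\vec v^\perp$ is the
counterclockwise quarter turn of $\vec v$. It suffices that $\delta>0$ be small compared
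with the nonzero angles between the vectors $\pm\vec v_k$, which takes polynomially many
bits. The last two steps take polynomial time by Lemmas~\ref{lem:steinitz}
and~\ref{lem:lift}. \qed
\end{proof}

\section{Lower Bounds for Games with Four Rows}\label{sec:four}
We now encode arrangements of lines in games with four rows.

\begin{definition}[Line system]
A line system consists of an integer $\ell\ge3$ and a list of constraints. A constraint
names indices $a<b<c$ in $\{1,\dots,\ell\}$ and one of the words ``below'' and ``above''.
A solution is a sequence of $\ell$ lines in the plane, with strictly increasing slopes,
such that for each constraint the crossing of lines $a$ and $c$ lies strictly on the
named side of line $b$.
\end{definition}

Deciding whether a line system has a solution is $\ER$-hard. Indeed, with one constraint
for every triple, it expresses the stretchability of a simple pseudoline arrangement,
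which is $\ER$-complete \cite{Mnev,Shor}; see also \cite[Section~4]{Mat}.

The reduction divides the work between the players. Player 1 forces the labels to be the
vertices of a convex polygon, and the lines will be chords of this polygon. The polytope of
player 2 is a chain of simplices and cubes, with one cube for each constraint. Each
structure is easy to realize alone. When both come from one matrix, each cube dictates
how three chords cross.

\subsection{Polygons and Blocks}
Let the labels be $1,\dots,N$, arranged cyclically, with $N\ge6$ even. A configuration in
$\R^3$ is \emph{alternating} if, after positive scaling, the vectors
$\vec u_k=(-1)^k\vec v_k$ lie in an affine plane that avoids the origin and are the vertices
of a convex polygon in this order. A set of four labels is \emph{alternating} if their
parities alternate in cyclic order. By Lemma~\ref{lem:rigid} in the appendix, a configuration
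is alternating if and only if its minimal balanced sets are the alternating quadruples. These
configurations are the Gale duals of cyclic polytopes, which von Stengel \cite{vS} used to
construct games with many equilibria.

Fix an alternating configuration $V$. In the plane of its polygon, let $H(i,j)$ be the open
half-plane that is bounded by the line through $\vec u_i$ and $\vec u_j$ and contains the
vertices after $i$ and before $j$. A \emph{hexagon} is a sequence $(i_1,\dots,i_6)$ of
distinct labels in cyclic order. It is \emph{twisted} if
\begin{equation}\label{eq:twist}
H(i_2,i_5)\cap H(i_4,i_1)\cap H(i_6,i_3)\ne\emptyset .
\end{equation}

In the basis $\vec u_{i_1},\vec u_{i_3},\vec u_{i_5}$, convexity shows that
$\vec u_{i_2},\vec u_{i_4},\vec u_{i_6}$ are positive multiples of
\[
(1,a_1,-b_1),\qquad(-b_2,1,a_2),\qquad(a_3,-b_3,1),
\]
with all $a_r,b_r>0$. Subscripts of these coefficients and of coordinates are read modulo $3$.

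\begin{lemma}\label{lem:twist}
The hexagon $(i_1,\dots,i_6)$ is twisted if and only if $a_1a_2a_3<1$. If it is twisted and
the distinct labels $i_1,o_1,o_2,i_2,i_3,o_3,o_4,i_4,i_5,o_5,o_6,i_6$ are in cyclic order,
then $(o_1,\dots,o_6)$ is twisted too.
\end{lemma}
\begin{proof}
In this basis the plane is $z_1+z_2+z_3=1$, and the half-planes in \eqref{eq:twist} are
$z_{r+1}>a_rz_r$ for $r=1,2,3$. A common point satisfies $z_r>a_1a_2a_3z_r$ for every $r$.
Some $z_r$ is positive, so $a_1a_2a_3<1$, and then every $z_r$ is positive. Conversely, if
$a_1a_2a_3<1$, the three inequalities have a positive solution.

A common point thus lies inside the polygon. There we have
$H(i_2,i_5)\subseteq H(o_2,o_5)$, and likewise for the other two half-planes. \qed
\end{proof}

We use two kinds of \emph{blocks}. Each is a type of simple labeled $4$-polytope with two
distinguished vertices, its entrance and its exit.
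\begin{enumerate}
\item A \emph{simplex block} has as entrance and exit two alternating quadruples that share
three labels. Its vertices are all the quadruples in their union.
\item A \emph{cube block} has eight labels $w,w',i_1,\dots,i_6$ in cyclic order, where
$w,w',i_1$ have equal parity and the parities of $i_1,\dots,i_6$ alternate. Its vertices are
the sets with one label from each of the pairs $\{w,w'\}$, $\{i_1,i_2\}$, $\{i_3,i_4\}$,
$\{i_5,i_6\}$. Its entrance is $\{w,i_2,i_3,i_6\}$ and its exit is $\{w',i_2,i_3,i_6\}$.
\end{enumerate}
In both cases, the entrance and the exit are the only alternating vertices. The cube block
adapts the twisted prism behind the standard example of a nonregular triangulation \cite{DRS}.

\begin{lemma}\label{lem:block}
Let $V$ be alternating.
\begin{enumerate}
\item[(a)] Every simplex block is the type of a lift of $V$ on its labels.
\item[(b)] So is every cube block whose hexagon $(i_1,\dots,i_6)$ is twisted.
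\item[(c)] Suppose that in some lift of $V$, the vertices containing $i_1$ or $i_5$ are the
same as in a given cube block. Then the hexagon of this block is twisted.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $S$ be the entrance and $j$ the fifth label. Since $S$ is a minimal balanced set, the
inequalities $\ip{\vec v_k}{\vec y}\le\tau$ for $k\in S$ define a simplicial cone on which
$\tau>0$ except at the apex. For large $K$, the inequality $\ip{\vec v_j}{\vec y}+K\tau\le1$
cuts it to a simplex.

For (b) and (c), consider any six inequalities in $\vec y\in\R^3$ with the normals
$\vec v_{i_1},\dots,\vec v_{i_6}$. Take the slacks of $i_1,i_3,i_5$, suitably scaled, as
coordinates. Since the parities alternate, the inequalities become
\begin{equation}\label{eq:cube}
y_r\ge0\ \ (\text{label }i_{2r-1}),\qquad
y_r+a_ry_{r+1}-b_ry_{r+2}\le c_r\ \ (\text{label }i_{2r})
\end{equation}
for $r=1,2,3$. Every choice of $c_1,c_2,c_3$ can occur.

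(b) As $a_1a_2a_3<1$, we can choose $c_r>0$ with $a_rc_{r+1}<c_r$ for all $r$. The solution
set $C$ of \eqref{eq:cube} is nonempty, and it is bounded because $\{i_1,\dots,i_4\}$ is a
minimal balanced set. If $i_{2r-1}$ and $i_{2r}$ were both tight, then $a_ry_{r+1}\ge c_r$
and so $y_{r+1}>c_{r+1}$. But with $y_r=0$, the next inequality gives $y_{r+1}\le c_{r+1}$.
Hence $C$ is simple, and its graph is a $3$-regular subgraph of the graph of the cube. So $C$
is a cube. For large $K$, the required lift is
\[
\{(\vec y,\tau):\vec y\in C,\ \ip{\vec v_w}{\vec y}-K\le\tau\le K-\ip{\vec v_{w'}}{\vec y}\}.
\]

(c) Take a point of the lift with tight set $\{i_1,i_4,i_5\}$, and let $C$ be the slice of the
lift at its height. The dependency among four vertices of a convex polygon has alternating
signs. Applied to $w,i_1,i_4,i_5$, this shows that $\vec v_w$ is a positive combination of
$\vec v_{i_1},\vec v_{i_4},\vec v_{i_5}$. Our point therefore maximizes $\ip{\vec v_w}{\vec y}$
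on $C$, so $w$ is tight nowhere on $C$. The same holds for $w'$.

Write the inequalities $i_1,\dots,i_6$ of the slice as \eqref{eq:cube}. On the $r$-th coordinate
axis, two of $i_1,i_3,i_5$ are tight, and one of these is $i_1$ or $i_5$. By hypothesis, the only
further labels that can be tight at a point of $C$ on this axis are $i_{2r-1}$ and $i_{2r}$, and
they are not tight together. Since $C$ is bounded, it either misses the axis or meets it in the
segment from $\vec0$ to $c_r\vec e_r$, with $c_r>0$.

Our point lies on the second axis. So $\vec0\in C$, and $C$ contains all three segments. The label
$i_{2r}$ is not tight at $c_{r+1}\vec e_{r+1}$, which gives $a_rc_{r+1}<c_r$. Multiplying these
three inequalities yields $a_1a_2a_3<1$. \qed
\end{proof}

\subsection{From Line Systems to Games}
\begin{lemma}\label{lem:reduction}
Given a line system with $\ell$ lines and $t$ constraints, let $n=2\ell+48t$. In time polynomial in
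$n$, one can construct a nondegenerate $4\times n$ game $(A,B)$ with $O(n)$-bit payoffs such that:
\begin{enumerate}
\item[(a)] The matrix $A$ depends only on $n$, the game has exactly one NE, and every pure strategy
is the unique best response to some mixed strategy.
\item[(b)] The game is combinatorially zero-sum if and only if the line system has a solution.
\item[(c)] A rational solution can be computed in polynomial time from any rational zero-sum model.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{The labels.} Let $N=n+4$. Split the column labels into $2\ell$ consecutive groups, of which
groups $a$ and $\ell+a$ belong to line $a$. Each of these two groups contains an \emph{anchor},
denoted by $a^-$ and $a^+$ respectively. For every constraint that involves line $a$, each of the two
groups also contains a private run of six labels before its anchor and a private run of two labels
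after it. This uses exactly $n$ labels.

For a constraint on $a<b<c$, define a hexagon of anchors by
\[
(o_1,\dots,o_6)=\begin{cases}(a^-,b^-,c^-,a^+,b^+,c^+)&\text{for ``below'',}\\
(b^-,c^-,a^+,b^+,c^+,a^-)&\text{for ``above''.}\end{cases}
\]
We choose a cube block from the private runs of this constraint. Let $w<w'<i_1$ be the three odd labels
of the run before $o_1$ in the first case, and its three even labels in the second case. For $r\ge2$,
take $i_r$ from the run before $o_r$ if $r$ is odd and from the run after $o_r$ if $r$ is even, so that
the parities alternate. The hexagons $(i_r)$ and $(o_r)$ then interlace as in Lemma~\ref{lem:twist}.
In increasing order, both the entrance and the exit have the parities odd, even, odd, even.

\smallskip\noindent\textbf{The chain.} We build a sequence of blocks. The first entrance is $S_1$, and each
exit is the next entrance. Every label of a block outside its entrance will be new.

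Treat the constraints in turn. Let $s_1<\dots<s_4$ be the current quadruple, and let $s_1'<\dots<s_4'$ be the
entrance of the next cube block. Replace $s_r$ by $s_r'$ one at a time: first for those $r$ with $s'_r<s_r$,
in increasing order of $r$, and then for the others, in decreasing order of $r$. The quadruple stays
increasing and keeps its parities, so these replacements define four simplex blocks. Then append the cube
block. After the last constraint, take each unused label in turn. It lies between two cyclically consecutive
members of the current quadruple. Let it replace the one of its own parity, by one more simplex block.

\smallskip\noindent\textbf{The matrix $B$.} By Lemma~\ref{lem:glue} in the appendix, we can glue the blocks
together, from the last to the first. The vertices of the result are those of all the blocks, except for the
quadruples at which two blocks are joined.

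To control the bit size, represent each block as $\{\vec x\ge\vec0:\vec1^\tp\vec x\le1\}$ or $[0,1]^4$, with its
entrance at the origin. After the coordinates are reordered, the labels of its exit have the slacks $x_1,x_2,x_3$
and $1-\vec\gamma^\tp\vec x$, where $\vec\gamma=\vec1$ or $\vec\gamma=\vec e_4$. Suppose that the later blocks
have been glued into $P(M)$, where $M$ has entries in $[-2,2]$. We may apply \eqref{eq:glue} with all
$\lambda_k=1$, $K=8$ and $\varepsilon=1/2$. The new matrix consists of the $0/1$ columns of the block and the columns
\[
\frac{z_4\vec\gamma-(z_1,z_2,z_3,0)^\tp}{z_4-1/2},\qquad\text{where }\vec z=8\cdot\vec1-M^{(j)}\in[6,10]^4 .
\]
Its entries again lie in $[-2,2]$. In homogeneous integer coordinates, each step multiplies a column by a matrix
with bounded integer entries, and there are at most $n$ steps. The final matrix $B$ thus has $O(n)$-bit entries.

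\smallskip\noindent\textbf{The matrix $A$.} The configuration $\vec v_k=(-1)^k(1,k,k^2)^\tp$ is alternating, and
$\vec v_1+3\vec v_2+3\vec v_3+\vec v_4=\vec0$. So the matrix with columns $\vec v_1,3\vec v_2,3\vec v_3,\vec v_4$ has
kernel $\R\vec1$. Let $A^{(j)}$ be the preimage of $\vec v_j$ under this matrix whose last coordinate is zero. Then
$V(A)$ is alternating. Since $P(B)$ is simple, the game is nondegenerate.

\smallskip\noindent\textbf{Proof of (a).} The only balanced vertices of $P(B)$ are $S_1$ and the last exit, so the NE is
unique. Every column label occurs in a vertex, so it forms a tight set by itself and is a unique best response. The sets
$\{2,3,4,5\}$, $\{1,3,4,5,6\}$, $\{1,2,4,5,6\}$ and $\{1,2,3,6\}$ are unions of alternating quadruples. They are therefore
values of $\Sigma_A$, which shows that each row is a unique best response.

\smallskip\noindent\textbf{Proof of (b) and (c).} Consider a counterclockwise polygon in which the chords from $a^-$ to $a^+$
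point to the right and have increasing slopes. Then $H(a^-,a^+)$ is the half-plane below chord $a$. For a ``below''
constraint, $(o_r)$ is twisted exactly when some point lies below $b$ and above $a$ and $c$. For an ``above'' constraint, it is
twisted exactly when some point lies above $b$ and below $a$ and $c$. The slope of $b$ lies between the other two. Hence, in both cases,
\begin{equation}\label{eq:meaning}
(o_1,\dots,o_6)\text{ is twisted}\iff\text{the chords satisfy the constraint.}
\end{equation}

Suppose that the line system has a solution. A circle enclosing all crossings meets the lines in the counterclockwise order
$1^-,\dots,\ell^-,1^+,\dots,\ell^+$, where $a^-$ is the left intersection with line $a$. Place the anchors at these points. Place
the other column labels on the circle, in order and very close to the anchors of their groups. Place $1,\dots,4$ between the last
group and the first. Being twisted is an open condition, so by \eqref{eq:meaning} the hexagon of every cube block is twisted.
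By Lemma~\ref{lem:block}(a,b), every block is the type of a lift of the resulting alternating configuration. The blocks are joined at
balanced vertices, so Lemma~\ref{lem:glue} gives a lift of the type of $P(B)$. Lemmas~\ref{lem:rigid} and~\ref{lem:lift} give a model.

Conversely, a model gives a configuration $V$ and a lift of the type of $P(B)$, and $V$ is alternating by Lemma~\ref{lem:rigid}. The labels
$i_1$ and $i_5$ of a cube block occur in no other block. So $(i_r)$ is twisted by Lemma~\ref{lem:block}(c), and $(o_r)$ is twisted by
Lemma~\ref{lem:twist}. Choose coordinates in which the polygon is counterclockwise, and let $\vec g_a=\vec u_{a^+}-\vec u_{a^-}$. For $a<b$,
the vectors $\vec g_a$ and $\vec g_b$ are the diagonals of the convex quadrilateral $a^-b^-a^+b^+$, so $\det(\vec g_a,\vec g_b)>0$. The linear
map with $\vec g_1\mapsto(1,-1)$ and $\vec g_\ell\mapsto(1,1)$ thus preserves orientation and makes the chords point to the right with
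increasing slopes. By \eqref{eq:meaning}, they solve the line system. For a rational model, all these steps take polynomial time. \qed
\end{proof}

\subsection{Hardness of Recognition}
\begin{theorem}\label{thm:hard}
For every fixed $m\ge4$, deciding whether a nondegenerate rational $m\times n$ game is combinatorially zero-sum is $\ER$-complete. For $m=4$,
this remains true for games in which $A$ depends only on $n$, the NE is unique, and no pure strategy is weakly dominated.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:reduction} for $m=4$, and then from Lemma~\ref{lem:pad} for $m>4$.

For membership, we seek a matrix $M>0$ such that $(-M,M)$ is a model. For each set $T$ of at most $m+1$ labels, consider two statements about a game:
the origin lies in the convex hull of the vectors labeled by $T$, and some tight set contains $T$. These statements determine the minimal balanced
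sets, whether the polytope is simple, and if so its type. By Lemma~\ref{lem:pattern}, we need each of them to have the same truth value for $(-M,M)$ as
for $(A,B)$. Each statement asserts that a linear system is feasible. Its truth value for $(A,B)$ can be computed in polynomial time, and by Farkas' lemma
both it and its negation are existential conditions on $M$. There are $O(n^{m+1})$ statements. \qed
\end{proof}

\subsection{The Size of a Zero-Sum Model}
\begin{theorem}\label{thm:bits}
\begin{enumerate}
\item[(a)] For infinitely many $n$, there is a nondegenerate, combinatorially zero-sum $4\times n$ game with $O(n)$-bit payoffs such that every rational
zero-sum model has a payoff of $2^{\Omega(n)}$ bits.
\item[(b)] For fixed $m$, every nondegenerate, combinatorially zero-sum $m\times n$ game has a rational zero-sum model with $2^{O(n)}$-bit payoffs.
\end{enumerate}
\end{theorem}
\begin{proof}
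(a) Represent the line with slope $s$ and intercept $h$ by the point $(s,h)$. For $a<b<c$, lines $a$ and $c$ cross below line $b$ exactly when point $b$ lies
above the line through points $a$ and $c$. A line system thus fixes the left-to-right order of the points, and one constraint can require any point to lie above,
or below, the line through two others. For $k\ge1$, take $3k+6$ points in the order
\[
X,\ O,\ R_k,Q_k,F_k,\ \dots,\ R_1,Q_1,F_1,\ R_0,\ Y,\ U,\ E,
\]
with the following $4k+5$ constraints, where $1\le i\le k$:
\begin{gather*}
U\text{ above }OE,\qquad X\text{ below }UE,\qquad Y\text{ below }OE,\\
R_0\text{ below }XY,\qquad R_0\text{ above }OU,\\
F_i\text{ above }UE,\quad Q_i\text{ below }OU,\quad R_i\text{ below }Q_iE,\quad R_i\text{ above }OF_i .
\end{gather*}

Given a solution, let $h=L(s)$ be the line $OE$. On the half-plane $s<s_E$, use the projective coordinates
\[
\xi=\mu\,\frac{s-s_O}{s_E-s},\qquad\eta=\nu\,\frac{h-L(s)}{s_E-s},
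\]
with $\mu,\nu>0$ chosen so that $U=(1,1)$. They preserve the left-to-right order and the relations above and below. The point $O$ becomes the origin, and lines
through $E$ become horizontal.

We have $\xi+\eta<1$ at $X$ and at $Y$, and hence at $R_0$. Since $\eta(R_0)>\xi(R_0)$, this gives $\xi(R_0)<1/2$. For $i\ge1$, the last four constraints give
\[
\frac{\xi(R_i)}{\xi(F_i)}<\frac{\xi(R_i)\,\eta(F_i)}{\xi(F_i)}<\eta(R_i)<\eta(Q_i)<\xi(Q_i).
\]
So $\xi(R_i)<\xi(F_i)\,\xi(Q_i)<\xi(R_{i-1})^2$, and therefore $0<\xi(R_k)<2^{-2^k}$.

The system does have a solution. In the coordinates $(\xi,\eta)$, take $X=(-\frac14,\frac34)$, $Y=(\frac34,-\frac14)$ and $R_0=(\frac18,\frac14)$. With
$x=\xi(R_{i-1})$, take
\[
F_i=(x/2,\,2),\qquad Q_i=(x/4,\,x/8),\qquad R_i=(x^2/128,\,x/16).
\]
Then set $(s,h)=(\xi,\eta)/(1+\xi)$ and $E=(1,0)$.

Lemma~\ref{lem:reduction} now gives a combinatorially zero-sum game with $n=198k+252$. A model with $b$-bit payoffs yields a solution with $(nb)^{O(1)}$ bits. The
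number $\xi(R_k)$ is a cross ratio of four slopes, so it also has $(nb)^{O(1)}$ bits. Its denominator exceeds $2^{2^k}$. Hence $b=2^{\Omega(n)}$.

(b) Let $(-M,M)$ be a model with $M>0$. It is nondegenerate, so small perturbations of $M$ change neither its balanced sets nor its type. We may therefore assume that every
minor of
\[
\begin{bmatrix}M&\vec1\\ \vec1^\tp&0\end{bmatrix}
\]
is nonzero, unless it vanishes identically as a polynomial in $M$. By Cramer's rule, the signs of these minors determine the balanced sets of $V(-M)$ and the vertices of $P(M)$.
So every matrix with the same signs gives a model. A solvable system of strict polynomial inequalities in $r$ variables, of degree at most $d\ge2$ and with $b$-bit integer
coefficients, has a rational solution with $b\,d^{O(r)}$ bits \cite[Theorem~13.15]{BPR}. Here $r=mn$, while $d$ and $b$ depend only on $m$. \qed
\end{proof}

\section{Conclusion}
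We studied the largest class of games that can be made zero-sum by a support-preserving best response bijection. For nondegenerate games with at most three rows, the approach of
\cite{PHG} extends to the whole class in polynomial time. With four rows it does not: recognition is $\ER$-complete, and the worst-case bit size of a smallest zero-sum model is
exponential in $n$. We have not settled the case of degenerate games with three rows, and our two upper bounds in Section~\ref{sec:four} assume a fixed number of rows.

\appendix
\section{Some Auxiliary Results on Configurations and Lifts}\label{sec:aux}
We use the following consequence of Tutte's theorem \cite{Tutte} and the Maxwell--Cremona correspondence; see \cite[Sections~12 and~13]{RG}. Draw a $3$-connected planar triangulation with its
three outer nodes at noncollinear points. Suppose that, for some positive weights on the edges, every inner node is the weighted average of its neighbors. Then the nodes can be given heights,
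zero at the outer nodes and positive at the others, so that they become the vertices of a simplicial polytope whose facets are the triangles of the triangulation. For rational data, the heights
can be computed in polynomial time.

The matrix $\Omega$ in the next proof plays the role of the Colin de Verdi\`ere matrices in Lov\'asz's construction of $3$-polytopes \cite{Lov}.

\begin{lemma}\label{lem:steinitz}
Let $P$ be a simple labeled $3$-polytope with vertices $T_1,\dots,T_r$, where each vertex except $T_1$ has an earlier neighbor. Direct the edges from earlier to later, and write $f\to g$ if an
edge has $f$ on its left and $g$ on its right. Let $V$ be a planar configuration with $d_{fg}>0$ whenever $f\to g$. Then $V$ has a lift of the same type as $P$. If $V$ is rational, such a lift can be
computed in polynomial time.
\end{lemma}
\begin{proof}
Labels that are never tight can be added at the end with large right-hand sides, so assume that every label is a facet. If $f,g,h$ surround $T_i$ clockwise, define
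\[
\vec\lambda_i=d_{gh}\vec e_f+d_{hf}\vec e_g+d_{fg}\vec e_h,\qquad \kappa_i=\frac{-1}{d_{fg}d_{gh}d_{hf}} .
\]
For $0<\varepsilon<1$, let $\Omega=\sum_i\varepsilon^i\kappa_i\vec\lambda_i\vec\lambda_i^\tp$. By \eqref{eq:cramer}, $\sum_g\Omega_{fg}\vec v_g=\vec0$ for every $f$. If $f\to g$ along the edge from $T_i$ to
$T_j$, then $i<j$ and
\[
\Omega_{fg}=-(\varepsilon^i-\varepsilon^j)/d_{fg}<0 .
\]
Entries for distinct nonadjacent facets are zero.

Call a label inner if it is not in $T_1$. We claim that for small $\varepsilon$, the principal submatrix $\Omega_0$ on the inner labels is positive definite. Let $T_i$ be the first vertex of an inner facet $g$.
Its two edges on $g$ leave it, so its third edge enters it. Thus $\kappa_i>0$, and the other two facets at $T_i$ have an earlier vertex. Let $I$ be the set of these indices $i$.

For vectors $\vec z$ that vanish on $T_1$, the numbers $\xi_i=\vec\lambda_i^\tp\vec z$ with $i\in I$ form a triangular system of coordinates. For $j\notin I$, each facet at $T_j$ belongs to $T_1$ or has an earlier
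vertex. So $\vec\lambda_j^\tp\vec z$ is a linear combination of the $\xi_i$ with $i<j$. Setting $\zeta_i=\varepsilon^{i/2}\xi_i$, we obtain
\[
\vec z^\tp\Omega\vec z\ \ge\ \sum_{i\in I}(\kappa_i-K\varepsilon)\,\zeta_i^2 ,
\]
where $K$ is independent of $\varepsilon$ and $\vec z$. This proves the claim. For rational $V$, the numbers $\kappa_i$ and $K$ have polynomially many bits, and so does a suitable $\varepsilon$.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence there is $\vec z\ge\vec0$ with $z_f=1$ on $T_1$ and $(\Omega\vec z)_f=0$ for every inner $f$. If $z_f=0$, then $\vec z$
vanishes on all facets adjacent to $f$. By connectivity this is impossible, so $\vec z>\vec0$. The points $\vec a_f=\vec v_f/z_f$ satisfy
\[
\sum_{g\ne f}(-z_f\Omega_{fg}z_g)(\vec a_g-\vec a_f)=\vec0\qquad\text{for every inner }f .
\]
The weights are symmetric, and positive on adjacent facets. All edges at $T_1$ leave it, so $T_1$ is balanced, and its three points form a triangle with the origin in its interior.

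Apply the result quoted above to the dual graph of $P$, with outer triangle $T_1$. We get a simplicial polytope with vertices $(\vec a_f,\eta_f)$, which contains $(\vec0,\delta)$ in its interior for small $\delta>0$. Its polar
about this point has the type of $P$ and is given by $\ip{\vec v_f}{\vec y}+z_f(\eta_f-\delta)\tau\le z_f$. For rational data, $\vec z$, the heights and a suitable $\delta$ are computable in polynomial time. \qed
\end{proof}

The next lemma is the Gale dual form of the known rigidity of cyclic polytopes of even dimension \cite{Stu}. We include a short proof.

\begin{lemma}\label{lem:rigid}
Let $N\ge6$ be even. A configuration $\vec v_1,\dots,\vec v_N\in\R^3$ is alternating if and only if its minimal balanced sets are the alternating quadruples. For a rational alternating configuration, the polygon can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\vec u_k=(-1)^k\vec v_k$ and $[i,j,k]=\det(\vec u_i,\vec u_j,\vec u_k)$, with labels read modulo $N$. We have
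\begin{equation}\label{eq:four}
[j,k,l]\,\vec u_i-[i,k,l]\,\vec u_j+[i,j,l]\,\vec u_k-[i,j,k]\,\vec u_l=\vec0 .
\end{equation}
In a convex polygon, all triples in cyclic order have determinants of the same nonzero sign. This proves the forward direction.

Conversely, let $i,j,k,l$ be alternating and in cyclic order. Their vectors have rank $3$, so \eqref{eq:four} is their only dependency. Thus $[i,j,k]$ and $[i,j,l]$ have the same nonzero sign. Apply this with $j=i+1$, first with $k=i+2$ and
every possible $l$, and then with $l=i-1$ and every possible $k$. It follows that the sign of $[i,i+1,k]$ is the same for all $k\notin\{i,i+1\}$. Since $[i,i+1,i+2]=[i+1,i+2,i]$, it is also the same for all $i$, say positive.

The linear form $\sum_i\det(\vec u_i,\vec u_{i+1},\cdot)$ is then positive on every $\vec u_k$. Scale the vectors so that it equals $1$. In this plane, all other points lie strictly on one side of each line $\vec u_i\vec u_{i+1}$. So the points form
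a convex polygon in the given order. \qed
\end{proof}

The last lemma is the dual form of the connected sum of polytopes \cite{RG}. What we need is that it can be carried out without changing the configuration.

\begin{lemma}\label{lem:glue}
Let $P$ and $P'$ be simple labeled polytopes in $\R^m$ whose label sets meet exactly in a common vertex $S$. Fix $\lambda_k>0$ for $k\in S$. Let $\sigma_k$ and $\sigma'_k$ be $\lambda_k$ times the slack of $k$ in $P$ and in $P'$, and write $P'$ as
$P(M)$ in the coordinates $\vec\sigma'$. Let $K$ exceed every entry of $M$ by at least $1$. Let $\varepsilon>0$ be such that the inequalities of $P$ outside $S$ are strict whenever $\vec\sigma\ge\vec0$ and $\vec1^\tp\vec\sigma\le\varepsilon$. Add to $P$ the inequalities
\begin{equation}\label{eq:glue}
(K\vec1-M^{(j)})^\tp\vec\sigma\ge\varepsilon\qquad\text{for the labels }j\notin S\text{ of }P' .
\end{equation}
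The result is simple, and its vertices are those of $P$ and $P'$ other than $S$. If $P$ and $P'$ are lifts of one configuration on their labels and $\sum_{k\in S}\lambda_k\vec v_k=\vec0$, then so is the result, after positive scaling of its inequalities.
\end{lemma}
\begin{proof}
On $P$, the new inequalities are strict wherever $\vec1^\tp\vec\sigma>\varepsilon$. So all vertices of $P$ other than $S$ survive with their tight sets, while $S$ is cut off. On the ray $\vec\sigma=\theta\vec p$ with $\vec p\in\Delta_m$, the new inequalities say that
\[
\theta\ge\frac{\varepsilon}{K-\max_j(M^\tp\vec p)_j}.
\]
The right-hand side is at most $\varepsilon$, so the point of equality is feasible and has the tight set $\Lambda_M(\vec p)$. The tight sets that contain a new label are therefore exactly those of $P'$ that contain one. This proves the first claim.

For the second claim, the coefficient of $\vec y$ in both $\sigma_k$ and $\sigma_k'$ is $-\lambda_k\vec v_k$. So $\vec1^\tp\vec\sigma$ does not depend on $\vec y$. The coefficient of $\vec y$ in $(M^{(j)}-K\vec1)^\tp\vec\sigma$ thus equals that in
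$(M^{(j)})^\tp\vec\sigma'$, which is a positive multiple of $\vec v_j$. \qed
\end{proof}

\end{document}
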